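# ON CONVERGENCE BARRIERS AND INVERSION-FREE ITERATIONS FOR DISCRETE ALGEBRAIC RICCATI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stationary iterations that use a fixed number of matrix products and inversions per step and are self-correcting, meaning that the Jacobian at the fixed point has spectral radius below one. For any matrix function that respects direct sums, we prove that such an iteration with constant coefficients can converge superlinearly near scalar data in all dimensions if and only if the function is given there by a finite rational formula. This excludes the discrete algebraic Riccati equation, the Stein equation, the matrix square root and the polar factor. We then consider stabilizable Riccati equations of all dimensions with $Q\succeq I$ and closed-loop spectral radius at most $\varrho$. With $s$ operations and $s$ stored matrices, the best worst-case convergence factor is $\varrho^{\,2^{\Theta(s)}}$. The upper bound is attained by iterations that use no inversion and converge monotonically from an explicit starting point. This answers a question of Dai and Bai.

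*Mathematics subject classification:* 15A24, 65F45, 65H10, 68Q17.

*Key words:* Discrete algebraic Riccati equation, Self-correcting iteration, Schulz iteration, Noncommutative rational function, Convergence factor.

## 1. Introduction

We are concerned with the *discrete algebraic Riccati equation* (**DARE**)

$$X=A^T(X^{-1}+R)^{-1}A+Q, \tag{1.1}$$

in which $A,Q,R\in\mathbf R^{n\times n}$, $Q\succ0$, $R\succeq0$, and $(A,R)$ is stabilizable. It has exactly one positive definite solution $X_\star$, and the closed-loop matrix $A_\star=(I+RX_\star)^{-1}A$ has spectral radius $\varrho=\rho(A_\star)<1$; see [16].

One would like an iteration for (1.1) to have three properties: a step should consist of a few matrix products and inversions, an error made at one step should be removed by later steps, and the convergence should be superlinear. Each classical method has two of them.

The fixed-point iteration

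$$X_{k+1}=A^T(X_k^{-1}+R)^{-1}A+Q, \tag{1.2}$$

studied in [6, 15], has cheap steps and corrects its errors, but it is linear with factor $\varrho^2$. The Newton method [10] is quadratic and corrects its errors, but it solves a Stein equation at every step. The doubling algorithm [2, 19] is quadratic and has cheap steps. However, it reads the data only once, so a perturbed iterate leads to a perturbed limit.

For matrix inversion, the Schulz iteration $Y_{k+1}=2Y_k-Y_kMY_k$ of [21] has all three properties. Zhan [23] and Guo and Lancaster [8] used it to remove the inversion from the fixed-point iteration for $X+A^TX^{-1}A=Q$. Dai and Bai [6] used it to remove one of the two inversions in (1.2), keeping monotonicity and the bound $\varrho^2$ on the convergence factor. They left open the construction of a monotonically convergent variant with no inversion at all.

These works raise the question of what iterations of this kind can achieve. We give three answers.

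1. Near scalar data, and for functions respecting direct sums, the three properties can be combined in all dimensions only for rational functions. For those, nested Schulz iterations suffice (Theorem 2.1). The solution of (1.1) is not rational.
2. On an explicit family of DAREs, every stationary self-correcting iteration of size $s$ has factor at least $(1-o(1))\varrho^{12s^24^s}$ as $n\to\infty$. Its coefficients may be tuned to the equation (Theorem 3.1).
3. For $Q\succeq I$ and each $L\ge0$, there is a monotonically convergent, self-correcting iteration with $14L+25$ products per step, no inversion, and factor exactly $\varrho^{2^{L+1}}$ (Theorem 4.1). The case $L=0$ settles the question in [6], given a positive lower bound for $Q$ with which to scale the equation.

The local stability of particular matrix iterations has long been analyzed through their Jacobians; see Higham [11, 12]. The optimality and impossibility results that we know concern other models. Greco, Iannazzo and Poloni [7] treat the degrees of scalar rational iterations for the sign function, and McMullen [17] treats the global convergence of scalar root finders. Jang and Ryu [13] treat contractions accessed through an oracle. Our iterations may combine the coefficient matrices freely and carry auxiliary matrices.

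Several of our tools are borrowed. Jacobians over a tensor product of free algebras appear in work on the free Jacobian problem; see Augat [3]. The passage from generic matrices to a division ring goes back to Amitsur [1], and its tensor version is in Klep, Vinnikov and Volčič [14]. The use of Bézout's inequality for lower bounds is due to Strassen [22]. Our iteration combines cyclic reduction [5] with Schulz steps on all levels at once, and Reif [20] pipelined Newton iterations through recursive factorizations in a related way.

Section 2 characterizes superlinear convergence, and Section 3 proves the lower bound. Section 4 constructs and analyzes the inversion-free iteration. Section 5 gives examples, and Section 6 contains concluding remarks.

## 2. Superlinear Convergence and Rational Functions

A *matrix program* is a finite list of operations on $n\times n$ matrices, the same for every $n$. Each operation is a real linear combination of $I$ and available matrices, a transposition, a product or an inversion. The *data* are a tuple $D=(D_1,\dots,D_g)$, in which prescribed components are symmetric and the others are arbitrary. For $d\in\mathbf R^g$ we call $dI_n=(d_1I_n,\dots,d_gI_n)$ *scalar data*.

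A *stationary iteration* is a recursion

$$Z_{k+1}=F(Z_k,D),\qquad Z_k\in(\mathbf R^{n\times n})^w,$$

where $F$ is a matrix program. Its *size* $s$ is the larger of $w$ and the number of products and inversions in $F$. Operations that involve only the data are counted too.

The iteration is *self-correcting for a function $f$* on a set $\mathcal U$ of data if there is a continuous family of fixed points $Z_\star(D)$, $D\in\mathcal U$, whose first component is $f(D)$ and for which

$$\theta(D):=\rho(J)<1,\qquad J:=\partial_ZF(Z_\star(D),D).$$

The fixed point then attracts all nearby points, and $\theta(D)$ is the R-convergence factor, taken over all sequences converging to it [18, Section 10.1]. Thus the convergence is R-superlinear exactly when $J$ is nilpotent.

We call $f$ *rational at $d$* if a single matrix program computes $f$ in a neighborhood of $dI_n$ for every $n$.

Transpositions can be removed as follows. Replace every matrix in $F$ by a pair $(u,u')$, take linear combinations and inverses componentwise, and put

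$$(u,u')(v,v')=(uv,v'u'),\qquad (u,u')^T=(u',u). \tag{2.1}$$

A symmetric datum $D_i$ is represented by $(D_i,D_i)$. The resulting *split program* $\widetilde F$ has $2w$ state matrices and no transposition. On pairs $(u,u^T)$ it reproduces $F$.

We need two lemmas on formal power series $\phi=\sum_u\phi_uu$ in noncommuting letters $x_1,\dots,x_h$, where $u$ runs over all words. The first combines theorems of Schützenberger, Carlyle and Paz, and Fliess.

**Lemma 2.1.** ([4, Chapters 1 and 2]) *If the Hankel matrix $(\phi_{uv})_{u,v}$ of a real series $\phi$ has finite rank, then $\phi$ is obtained from the letters and real constants by finitely many sums, products, and inversions of series with nonzero constant term.*

Let $\mathcal B$ be the algebra of all formal sums $\sum c_{u,v}\,u\otimes v$ over pairs of words, with

$$(u\otimes v)(u'\otimes v')=uu'\otimes v'v.$$

Let $\xi$ and $\eta$ be $h$-tuples of $n\times n$ matrices whose entries are independent commuting indeterminates. Then

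$$\pi_n(u\otimes v)=u(\xi)\otimes v(\eta)^T$$

defines a homomorphism from $\mathcal B$ to the matrices of order $n^2$ over formal power series. This Kronecker product represents the map $E\mapsto u(\xi)Ev(\eta)$.

**Lemma 2.2.** *Let $\mathcal J$ be a $\nu\times\nu$ matrix over $\mathcal B$. If $\pi_n(\mathcal J)$ is nilpotent for every $n$, then $\mathcal J^\nu=0$.*

*Proof.* Fix $n$. Let $U,V$ be the clock and shift matrices of order $n$. They satisfy $U^n=V^n=I$ and $UV=e^{2\pi\mathrm i/n}VU$, and the matrices $U^aV^b$, $0\le a,b<n$, form a basis of $\mathbf C^{n\times n}$. With new commuting indeterminates, substitute

$$\xi_i=\sum_{a,b=0}^{n-1}t_{iab}(\alpha U)^a(\beta V)^b,\qquad \eta_i^T=\sum_{a,b=0}^{n-1}t'_{iab}(\alpha'U)^a(\beta'V)^b.$$

Let $\mathcal R$ be the ring of power series in these indeterminates in which every monomial with exponents $(a,b,a',b')$ in $(\alpha,\beta,\alpha',\beta')$ has a multiple of $U^aV^b\otimes U^{a'}V^{b'}$ as its coefficient. The substitution maps $\pi_n(\mathcal B)$ into $\mathcal R$.

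Every nonzero coefficient of an element of $\mathcal R$ is an invertible matrix. Comparing lexicographically lowest terms shows that $\mathcal R$ has no zero divisors. Moreover, $\mathcal R$ is spanned by $n^4$ elements over the central subring of scalar series in $t,t',\alpha^n,\beta^n,\alpha'^n,\beta'^n$. Inverting the nonzero elements of this subring embeds $\mathcal R$ in a finite-dimensional algebra without zero divisors, hence in a division ring.

A nilpotent $\nu\times\nu$ matrix over a division ring has vanishing $\nu$th power. So $\pi_n(\mathcal J^\nu)$ vanishes after the substitution. In each homogeneous part with respect to $(t,t')$ we may set $\alpha=\beta=\alpha'=\beta'=1$. The substitution then becomes an invertible linear change of variables, and therefore $\pi_n(\mathcal J^\nu)=0$.

Words of length less than $n$ are linearly independent functions of $n\times n$ matrices. To see this, put the $k$th letter of a given word at position $(k,k+1)$. Since $n$ is arbitrary, all coefficients of $\mathcal J^\nu$ vanish. □

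**Theorem 2.1.** *Let $d\in\mathbf R^g$. For each $n$, let $\mathcal U_n$ be a connected open set of data containing $dI_n$. Let $f:\mathcal U_n\to\mathbf R^{n\times n}$, $n\geq1$, satisfy $f(D\oplus D')=f(D)\oplus f(D')$ near these scalar data.*

(i) *Suppose that $f$ is not rational at $d$, and that a stationary iteration is self-correcting for $f$ on every $\mathcal U_n$. Then, for all sufficiently large $n$, we have $\theta(D)>0$ for almost every $D\in\mathcal U_n$.*

(ii) *If $f$ is rational at $d$, then some stationary iteration without inversions is self-correcting for $f$, with $\theta=0$, in a neighborhood of every $dI_n$.*

*Proof.* For (i), assume that for infinitely many $N\ge3$ the factor $\theta$ vanishes on a subset of $\mathcal U_N$ of positive measure. We show that $f$ is rational at $d$.

*Step 1: nilpotency in every dimension.* As $I-J$ is nonsingular, $Z_\star$ is real analytic by the implicit function theorem. Hence $J^{wN^2}=0$ throughout $\mathcal U_N$.

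The fixed point $Z_\star(dI_N)$ is isolated, and $F$ commutes with orthogonal similarities. The components of this fixed point therefore commute with the connected group $SO(N)$, so that $Z_\star(dI_N)=zI_N$ for some $z\in\mathbf R^w$. The vector $z$ is an isolated fixed point of the scalar rational map $F(\cdot,d)$. There are only finitely many of these, so we may assume that $z$ is the same for all our $N$.

Given $n$, choose such an $N>n$. The Jacobian at $(zI_n,dI_n)$ is a restriction of the one at $(zI_N,dI_N)$. So there is a unique local branch of fixed points through $zI_n$, which we now denote by $Z_\star$. By local uniqueness,

$$Z_\star(D\oplus dI_{N-n})=Z_\star(D)\oplus zI_{N-n}.$$

Thus, for every $n$, this branch has first component $f$ and a nilpotent Jacobian. The branch extends holomorphically to nearby complex data, and nilpotency persists.

*Step 2: passage to the split program.* Define

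$$\iota(u,u')=\Pi\otimes u+\Pi^T\otimes u'^T,\qquad \Pi=\frac12\begin{pmatrix}1&\mathrm i\\-\mathrm i&1\end{pmatrix}.$$

Since $\Pi^2=\Pi$ and $\Pi^T=I-\Pi$, the injective linear map $\iota$ turns the operations (2.1) into the ordinary product and transposition. Hence $\widetilde F$ in dimension $n$ is the restriction of $F$ in dimension $2n$ to an invariant linear subspace. Consequently, $\widetilde F$ has a local branch $\widetilde Z_\star$ of fixed points through $(zI,zI)$ with nilpotent Jacobian. Its data are unconstrained complex matrices.

*Step 3: the formal Jacobian.* Write these data as their scalar values plus letters $x_1,\dots,x_h$. The fixed-point equation of $\widetilde F$ has a unique solution $\phi=(\phi^1,\dots,\phi^{2w})^T$ in real formal series with constant term $(z,z)$. Indeed, each homogeneous part is found from the lower ones by inverting $I-J_0$, where $J_0$ is the scalar Jacobian of $\widetilde F$. By the same uniqueness for matrices, $\phi(\xi)$ is the Taylor series of $\widetilde Z_\star$.

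Define $\partial_i$ on a word $y$ by $\partial_iy=\sum_{y=ux_iv}u\otimes v$, and extend it to series. Then

$$\partial_i(pq)=(1\otimes q)\,\partial_ip+(p\otimes1)\,\partial_iq,\qquad \partial_i(p^{-1})=-(p^{-1}\otimes p^{-1})\,\partial_ip. \tag{2.2}$$

Let $\mathcal B_0\subset\mathcal B$ be the subalgebra of *finite* sums $\sum p_l\otimes q_l$, where $p_l,q_l$ are series. Applying (2.2) to the operations of $\widetilde F$ in turn gives

$$\partial_i\phi=\mathcal J\,\partial_i\phi+b_i,\qquad \mathcal J\in\mathcal B_0^{2w\times2w},\quad b_i\in\mathcal B_0^{2w}. \tag{2.3}$$

At $x=\xi\oplus\eta$, the fixed point and all intermediate matrices are block diagonal. Perturbations in the upper right block stay in that block and propagate by the rules (2.2). So $\pi_n(\mathcal J)$ is the Taylor series of a restriction of the Jacobian of $\widetilde F$ in dimension $2n$, and it is nilpotent. Lemma 2.2 gives $\mathcal J^{2w}=0$.

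*Step 4: rationality.* From (2.3),

$$\partial_i\phi=(I+\mathcal J+\dots+\mathcal J^{2w-1})b_i\in\mathcal B_0^{2w}.$$

Hence each matrix $(\phi^1_{ux_iv})_{u,v}$ has finite rank. These $h$ matrices contain all columns but one of the Hankel matrix of $\phi^1$, so Lemma 2.1 gives a finite formula for $\phi^1$. Substituting $D_i-d_iI$ and $D_i^T-d_iI$ for the letters yields a matrix program with the same Taylor series as $f$ at every $dI_n$. This proves (i).

For (ii), let $M_1,\dots,M_e$ be the matrices inverted, in this order, by a program for $f$. Replace $M_i^{-1}$ by a state $Y_i$, updated by $Y_i^+=2Y_i-Y_iM_iY_i$, and store the output in one more state. Each $M_i$ depends only on $D$ and $Y_1,\dots,Y_{i-1}$. At the fixed point $Y_i=M_i^{-1}$, the derivative of $Y_i^+$ with respect to $Y_i$ vanishes. The Jacobian is therefore strictly block triangular. □

Part (i) is not caused merely by slowly converging auxiliary matrices. Its proof needs only that the first block row of some power of $J$ vanishes, because over a division ring $e_1^T\mathcal J^k=0$ implies $e_1^T\mathcal J^{2w}=0$.

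**Corollary 2.1.** *None of the following functions is rational at the indicated scalar data, so Theorem 2.1(i) applies to each of them:*

(i) *the solution of the DARE (1.1), at $(a,q,r)$ with $q,r>0$;*

(ii) *the maximal solution of $X+A^TX^{-1}A=Q$, at $(a,q)$ with $q>2|a|$;*

(iii) *the principal square root and the orthogonal polar factor, at $d=1$;*

(iv) *the solution of the Stein equation $X=A^TXA+Q$, at $(a,q)$ with $|a|<1$.*

*Proof.* For $n=1$, the solution of (1.1) is

$$\frac{a^2+qr-1+\sqrt{(a^2+qr-1)^2+4qr}}{2r}.$$

The radicand is not the square of a polynomial, as one sees by taking $a=r=1$. The case $n=1$ also settles (ii) and the square root. The polar factor of $\begin{pmatrix}1&t\\-t&1\end{pmatrix}$ has the entry $(1+t^2)^{-1/2}$.

For (iv), take diagonal data with distinct entries $a_i$ of $A$. The derivative of a matrix program with respect to $Q$ has the form $E\mapsto\sum_lG_lEG_l'$, with diagonal $G_l,G_l'$ and a number of terms independent of $n$. It thus multiplies $E$ entrywise by a matrix of bounded rank. The derivative of the Stein solution multiplies $E$ entrywise by $\big((1-a_ia_j)^{-1}\big)$, which has rank $n$. □

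## 3. A Lower Bound for the Convergence Factor

We now make the obstruction quantitative for the DARE. In this section the coefficients of the linear combinations in $F$ may depend on $n$ and may be chosen for the equation at hand. They may even be continuously differentiable functions of $(Z,D)$ that are invariant under simultaneous orthogonal similarity, such as smooth functions of traces.

**Lemma 3.1.** *Let $\mathcal V\subset\mathbf C^N$ be defined by at most $e$ quadratic equations and any number of affine equations. On the union of the one-dimensional irreducible components of $\mathcal V$, the polynomials of degree at most $\nu$ span a space of functions of dimension at most $2^e(\nu+1)$.*

*Proof.* Bézout's inequality [9] states that the sum of the degrees of the irreducible components is submultiplicative under intersection. So the degrees of the components of $\mathcal V$ sum to at most $2^e$. It also shows that a polynomial of degree at most $\nu$ vanishing at $\delta\nu+1$ points of an irreducible curve of degree $\delta$ vanishes on the curve. Such a curve therefore contributes at most $\delta(\nu+1)$ dimensions. □

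**Theorem 3.1.** *Let $S$ be the cyclic shift matrix of order $m$, and consider the DARE (1.1) of order $3m$ with*

$$A=a\,(I_3\otimes S),\qquad Q=qI,\qquad R=rI,\qquad a,q>0,\quad r\ge0. \tag{3.1}$$

*Let a stationary iteration of size at most $s$ be self-correcting for $X_\star$ when $Q$ varies near $qI$ and $A,R$ are fixed. Put $\Gamma=12s^24^s$ and $k=\lfloor m/\Gamma\rfloor$. If $k\ge1$, then its factor at (3.1) satisfies*

$$\theta\ \ge\ (4s)^{-1/k}\varrho^{\,\Gamma}.$$

*Proof.* The solution $X_\star$ is a multiple of $I$, so $A_\star=\varrho\,(I_3\otimes S)$.

We first locate the fixed point. Being isolated, it commutes with every real skew-symmetric matrix that commutes with $A$. Among these are $\Omega\otimes I$, $\Omega\otimes(S+S^T)$ and $I_3\otimes(S-S^T)$, where $\Omega=-\Omega^T$ has order three. The first family forces each component of $Z_\star$ to have the form $I_3\otimes C$, and the others force $C$ to commute with $S$. So all matrices computed at the fixed point lie in the algebra

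$$\mathcal C=\{I_3\otimes C:\ C\text{ circulant}\}.$$

Let $\omega=e^{2\pi\mathrm i/m}$, and let $f_1,\dots,f_m$ be orthonormal vectors with $Sf_j=\omega^jf_j$. Put

$$\chi_j(I_3\otimes C)=f_j^*Cf_j,\qquad \ell_{jl}(E)=f_j^*E_{12}f_l,$$

where $E_{12}$ is the $(1,2)$ block of order $m$. For $G,G'\in\mathcal C$,

$$\ell_{jl}(GEG')=\chi_j(G)\,\ell_{jl}(E)\,\chi_l(G'),\qquad \ell_{jl}(G)=0. \tag{3.2}$$

Run the split program at $(Z_\star,Z_\star^T)$. Let the vector $u_j$ list $\omega^j$, $\omega^{-j}$, and the values of $\chi_j$ on the $2w$ states and on the results of the at most $2s$ products and inversions.

Now differentiate the split program with respect to $Z$ and $Q$, and apply $\ell_{jl}$. By the second identity in (3.2), variations of the scalar coefficients contribute nothing, so we may freeze them. By the first, the vector $y\in\mathbf C^{2w}$ of the values of $\ell_{jl}$ on the components of $dZ$ and their transposes is transformed by

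$$y^+=J_{jl}\,y+b_{jl}\,\ell_{jl}(dQ).$$

For fixed $l$, the entries of $J_{jl}$ and $b_{jl}$ are polynomials in $u_j$ that do not otherwise depend on $j$. Their degree is at most $s$, since each product or inversion of $F$ raises it by at most one.

The blocks $(1,2)$ and $(2,1)$ of $dZ$ are independent, so the complexified map $dZ\mapsto y$ is onto. Hence

$$\rho(J_{jl})\le\theta<1. \tag{3.3}$$

Differentiating (1.1) gives $dX_\star=A_\star^T\,dX_\star\,A_\star+dQ$. Comparison with the derivative of the fixed-point equation of $F$ yields

$$e_1^T(I-J_{jl})^{-1}b_{jl}=H_{jl}:=\frac1{1-\varrho^2\omega^{l-j}}. \tag{3.4}$$

Next we show that all $u_j$ lie on a curve of controlled degree. Run the frozen split program on scalars, with $a\zeta$ and $a\zeta'$ in place of $A$ and $A^T$. Regard $\zeta,\zeta'$, the states and the results of the products and inversions as unknowns. They are subject to $\zeta\zeta'=1$, to at most $2s$ quadratic equations for the operations, and to $2w$ affine fixed-point equations.

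There is one more unknown than there are equations, and each $u_j$ is a solution. At $u_j$, the Jacobian with respect to all unknowns except $\zeta$ is nonsingular, because eliminating $\zeta'$ and the intermediate results leaves $I-J_{jj}$. So $u_j$ lies on a one-dimensional component of the solution set.

Define a matrix $N$ of order $m$ by $N_{jl}=\det(I-J_{jl}^k)\,H_{jl}$. By (3.4),

$$N_{jl}=e_1^T\operatorname{adj}(I-J_{jl}^k)\,(I+J_{jl}+\dots+J_{jl}^{k-1})\,b_{jl}.$$

Each column of $N$ thus consists of the values at $u_1,\dots,u_m$ of a polynomial of degree at most $2wks\le2ks^2$. Lemma 3.1 gives

$$\operatorname{rank}(N)\le2^{2s+1}(2ks^2+1)\le k\Gamma/2\le m/2.$$

On the other hand,

$$H_{jl}=(1-\varrho^{2m})^{-1}\sum_{i=0}^{m-1}\varrho^{2i}\omega^{i(l-j)},$$

so the singular values of $H$ are proportional to $1,\varrho^2,\dots,\varrho^{2m-2}$. By the Eckart–Young theorem,

$$\frac{\|N-H\|_F^2}{\|H\|_F^2}\ \ge\ \frac{\sum_{i=k\Gamma/2}^{m-1}\varrho^{4i}}{\sum_{i=0}^{m-1}\varrho^{4i}}\ \ge\ \frac12\varrho^{2k\Gamma}.$$

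By (3.3),

$$|\det(I-J_{jl}^k)-1|\le(1+\theta^k)^{2w}-1\le e^{2s\theta^k}-1,$$

so that $\|N-H\|_F\le(e^{2s\theta^k}-1)\|H\|_F$. Therefore

$$2s\theta^k\ge\ln\big(1+\varrho^{k\Gamma}/\sqrt2\big)\ge\varrho^{k\Gamma}/2,$$

which is the assertion. □

## 4. The Inversion-Free Iteration

The scaling $(Q,R,X)\mapsto(Q/q,\,qR,\,X/q)$ preserves (1.1). Given any positive lower bound $q$ for the eigenvalues of $Q$, we may therefore assume that $Q\succeq I$. Choose

$$\alpha\ge\max\{\|A\|_2,\|Q\|_2,\|R\|_2\},$$

and put

$$\beta=9\alpha^2,\qquad \kappa=\max\{\alpha,\|X_\star\|_2\},\qquad P=X_\star^{-1}.$$

We identify a symmetric matrix $W$ with the quadratic form $W[v]=v^TWv$.

The iteration consists of *stages*. A stage receives a quadratic form

$$M[v,y]=M_{11}[v]+2y^TM_{21}v+M_{22}[y].$$

It stores matrices $W$, $K$ and $Y$, which approximate the minimum over $y$, the minimizing map $v\mapsto y$, and $M_{22}^{-1}$. Its update is

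$$\begin{cases}Y^+=2Y-YM_{22}Y,\\ H=M_{21}+M_{22}K,\\ K^+=K-Y^+H,\\ W^+=M_{11}+M_{21}^TK+(K^+)^TH.\end{cases} \tag{4.1}$$

Fix $L\ge0$. We use stages $0,\dots,L$ with $v=(p,p')\in\mathbf R^{2n}$, and a stage $L+1$ with $v=p\in\mathbf R^n$. In all of them $y\in\mathbf R^n$. With $u=p-A^Tp'$, their inputs are

$$\begin{aligned}M^{(0)}[v,y]&=2y^Tu-Q[y]+2\|u-Qy\|_2^2+R[p'],\\ M^{(j)}[v,y]&=W^{(j-1)}[p,y]+W^{(j-1)}[y,p'],\qquad 1\le j\le L,\\ M^{(L+1)}[p,y]&=W^{(L)}[p,y]+W^{(L+1)}[y].\end{aligned} \tag{4.2}$$

One step forms (4.2) from the current matrices, applies (4.1) to all stages simultaneously, and sets

$$X_{k+1}=2X_k-X_kW_k^{(L+1)}X_k. \tag{4.3}$$

The matrices $W,Y,X$ are symmetrized when read, which changes nothing in exact arithmetic. We start from

$$W_0^{(j)}=\beta I,\qquad K_0^{(j)}=0,\qquad Y_0^{(j)}=\frac1{2\beta}I,\qquad X_0=\frac1\beta I. \tag{4.4}$$

In terms of blocks of order $n$, forming $M^{(0)}$ takes three products and each stage $j\le L$ takes fourteen. The last stage takes six, and (4.3) takes two. This makes $14L+25$ products, and $7L+11$ blocks are stored.

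We first analyze a single stage. Write $G=Y^{-1}$ and

$$\widehat M[v,y]=W[v]+G[y-Kv].$$

**Lemma 4.1.** *Let $Y\succ0$ and $M_\star\preceq M\preceq\widehat M$, where $M_{\star,22}\succ0$. Let $W_\star[v]=\min_yM_\star[v,y]$, with minimizer $K_\star v$. Then*

$$Y^+\succeq Y,\qquad M\preceq\widehat M^+,\qquad W_\star\preceq W^+\preceq W.$$

*Put $g[v]=G[(K_\star-K)v]$ and $e=W-W_\star+g$. If $G\preceq(1+b)M_{\star,22}$ and $\gamma=\min\{1/2,b\}$, then*

$$e^+[v]\le(M-M_\star)[v,K_\star v]+\gamma\,g[v], \tag{4.5}$$

$$G^+-M_{\star,22}\preceq(M-M_\star)_{22}+\gamma\,(G-M_{\star,22}). \tag{4.6}$$

*Proof.* The matrix $\Delta=I-G^{-1/2}M_{22}G^{-1/2}$ satisfies $0\preceq\Delta\preceq\frac b{1+b}I$, and

$$Y^+=G^{-1/2}(I+\Delta)G^{-1/2}\succeq Y.$$

It follows that

$$0\preceq G^+-M_{22}=G^{1/2}\Delta^2(I+\Delta)^{-1}G^{1/2}\preceq\gamma\,(G-M_{22}). \tag{4.7}$$

This gives (4.6). From (4.1),

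$$W^+[v]=M[v,Kv]-Y^+[Hv]\le\widehat M[v,Kv]=W[v]. \tag{4.8}$$

Completing the square in $y-Kv$ gives the identity

$$\widehat M^+[v,y]=M[v,y]+(G^+-M_{22})[y-Kv].$$

Hence $\widehat M^+\succeq M\succeq M_\star$, and minimizing over $y$ shows that $W^+\succeq W_\star$. Taking $y=K_\star v$ and using (4.7) proves (4.5). □

Next we define the targets of the stages. For $j\le L$, let $M_\star^{(j)}$, $W_\star^{(j)}$ and $K_\star^{(j)}$ be obtained by carrying out the minimizations in (4.2) exactly. Put

$$M_\star^{(L+1)}[p,y]=W_\star^{(L)}[p,y]+P[y].$$

Since

$$M^{(0)}[v,y]=Q^{-1}[u]+R[p']+(2Q^2-Q)[y-Q^{-1}u], \tag{4.9}$$

we have $W_\star^{(0)}[v]=Q^{-1}[u]+R[p']$ and $K_\star^{(0)}v=Q^{-1}u$.

The forms $W_\star^{(j)}$ may be singular. The next lemma makes them uniformly definite by adding a telescoping term, which is used only in the analysis.

**Lemma 4.2.** *Put $\mu=1/(12\kappa^2)$. There is $c\in(0,1)$ such that the forms*

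$$N^{(j)}[p,p']=W_\star^{(j)}[p,p']-cP[p]+cP[p'],\qquad 0\le j\le L,$$

*are well defined and satisfy $N^{(j)}\succeq\mu I$. For $1\le j\le L$,*

$$\begin{aligned}N^{(j)}[v]&=N^{(j-1)}[p,K_\star^{(j)}v]+N^{(j-1)}[K_\star^{(j)}v,p'],\\ M_{\star,22}^{(j)}[y]&=N^{(j-1)}[0,y]+N^{(j-1)}[y,0].\end{aligned} \tag{4.10}$$

*For the last stage, with $T=X_\star A_\star X_\star^{-1}$,*

$$W_\star^{(L+1)}=P,\qquad K_\star^{(L+1)}=T^{2^L},\qquad M_\star^{(L+1)}\succeq N^{(L)},\qquad M_{\star,22}^{(L+1)}\succeq P.$$

*Moreover, $T^TPT\preceq(1-1/\kappa)P$.*

*Proof.* For $B,C\succ0$,

$$\min_y\{B^{-1}[p-A^Ty]+C[y]\}=(B+A^TC^{-1}A)^{-1}[p]. \tag{4.11}$$

Let $\lambda=2\kappa/(2\kappa+1)$. From $X_\star\preceq\kappa Q$ we get

$$X_\star\succeq\tfrac12Q+\lambda^{-1}(X_\star-Q)=\tfrac12Q+A^T\big(\lambda(P+R)\big)^{-1}A.$$

Inverting and applying (4.11) gives $P[p]\le2W_\star^{(0)}[p,p']+\lambda P[p']$. With $c=(1+\lambda)/4$, it follows that

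$$N^{(0)}[p,p']\ge\frac{1-\lambda}4\big(P[p]+P[p']\big)\ge\mu\|v\|_2^2.$$

In $N^{(j-1)}[p,y]+N^{(j-1)}[y,p']$ the terms $\pm cP[y]$ cancel. Induction therefore gives $M_{\star,22}^{(j)}\succeq2\mu I$, the identities (4.10), and $N^{(j)}\succeq\mu I$.

By (4.11) and (1.1), the minimum of $W_\star^{(0)}[p,y]+P[y]$ is $P[p]$, attained at $y=(P+R)^{-1}APp=Tp$. Also, $W_\star^{(L)}[p_0,p_{2^L}]$ is the minimum of $\sum_{i<2^L}W_\star^{(0)}[p_i,p_{i+1}]$ over the intermediate vectors. Minimizing backwards gives the formulas for $W_\star^{(L+1)}$ and $K_\star^{(L+1)}$. The two lower bounds follow from $0<c<1$ and $W_\star^{(L)}\succeq0$. Finally,

$$T^TPT\preceq T^T(P+R)T=P(X_\star-Q)P\preceq(1-1/\kappa)P.\qquad\square$$

**Theorem 4.1.** *Consider the stabilizable DARE (1.1) with $Q\succeq I$ and $R\succeq0$. For every $L\ge0$, the iteration (4.1)–(4.4) has the following properties.*

(i) *It converges to a fixed point, and*

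$$0\prec X_k\preceq X_{k+1}\preceq X_\star,\qquad \lim_{k\to\infty}X_k=X_\star.$$

(ii) *It is self-correcting, with factor $\theta=\varrho^{2^{L+1}}$.*

(iii) *There is an absolute constant $C$ such that, if $0<\varepsilon\le1/2$ and $2^L\ge\kappa\ln(100/\varepsilon)$, then $X_k\succeq(1-\varepsilon)X_\star$ for all $k\ge CL$.*

*Proof.* By (4.9),

$$M^{(0)}[v,y]\le\|u\|_2^2+R[p']+2\|Qy-u\|_2^2\le\beta\big(\|v\|_2^2+\|y\|_2^2\big).$$

Taking $y=0$ at each level gives $W_\star^{(j)}\preceq\beta I$ for $j\le L$, and also $P\preceq I\preceq\beta I$. Thus

$$M_\star^{(j)}\preceq M_k^{(j)}\preceq\widehat M_k^{(j)}$$

holds for all stages at $k=0$. By Lemma 4.1, a step decreases each $W^{(j)}$ and keeps it above $W_\star^{(j)}$. The inputs (4.2) are increasing functions of the $W^{(j)}$, so these inequalities hold for all $k$.

The update (4.3) is the first line of (4.1) with $M_{22}=W_k^{(L+1)}$. By (4.7) and induction,

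$$X_k\preceq X_{k+1}\preceq(W_k^{(L+1)})^{-1}\preceq X_\star.$$

*The stages $j\le L$.* Let $t_k^{(j)}$ be the least $t\ge0$ for which

$$e_k^{(j)}\preceq tN^{(j)}\qquad\text{and}\qquad G_k^{(j)}\preceq(1+t)M_{\star,22}^{(j)}.$$

Put $t_k^{(-1)}=0$ and $\psi(t)=t\min\{1/2,t\}$. Both $W-W_\star$ and $g$ lie between $0$ and $e$. Hence (4.5), (4.6) and (4.10) give

$$t_{k+1}^{(j)}\le t_k^{(j-1)}+\psi(t_k^{(j)}). \tag{4.12}$$

Initially $e_0[v]\le\beta(\|v\|_2^2+2\|K_\star v\|_2^2)$ and $G_0=2\beta I$. For $j\ge1$, (4.10) gives $t_0^{(j)}\le\beta/\mu$. For $j=0$ we use $\|K_\star^{(0)}\|_2^2\le2\kappa^2$ and $2Q^2-Q\succeq I$. In all cases $t_0^{(j)}\le540\kappa^6$.

Define

$$\tau_i=\tfrac12(3/4)^i\quad(i\le0),\qquad \tau_i=\tfrac23(3/4)^{2^i}\quad(i\ge0).$$

Then $\psi(\tau_i)=\frac23\tau_{i+1}$ and $\tau_{i+5}\le(3/4)^4\tau_{i+1}\le\frac13\tau_{i+1}$. Choose $i_0=O(\log2\kappa)$ with $\tau_{-i_0}\ge540\kappa^6$. Induction on $k$ in (4.12) yields

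$$t_k^{(j)}\le\tau_{k-5j-i_0}. \tag{4.13}$$

In particular, these stages converge to their targets, and $t_k:=t_k^{(L)}$ is summable.

*The last stage.* Omit its superscript and write $V_k=W_k-P$. By (4.5) and Lemma 4.2,

$$V_{k+1}+g_{k+1}\preceq t_kP+K_\star^TV_kK_\star+\gamma_kg_k,\qquad\gamma_k\le\tfrac12. \tag{4.14}$$

The sequence $V_k$ decreases to some $V\succeq0$. Sum (4.14) over $k<m$, absorb the terms $\gamma_kg_k$ with $k\ge1$ into the left side, divide by $m$, and let $m\to\infty$. This gives $V\preceq K_\star^TVK_\star$. Since $\rho(K_\star)<1$, we have $V=0$.

Now (4.14) gives $g_k\to0$, and (4.6) gives $G_k\to M_{\star,22}$. Hence $K_k\to K_\star$. Applying (4.6) to (4.3) gives $X_k^{-1}\to P$. This proves (i).

For (ii), note that the fixed point depends continuously on the data, and that $H=0$ and $YM_{22}=I$ there. Differentiating (4.1), (4.3) and the equality in (4.8), we obtain

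$$dY^+=-Y\,dM_{22}\,Y,\qquad dK^+=-Y(dM_{21}+dM_{22}\,K),$$

$$dW^+[v]=dM[v,Kv],\qquad dX^+=-X_\star\,dW^{(L+1)}X_\star.$$

By (4.2), the Jacobian is block triangular. Its only diagonal block that can be nonzero is

$$dW^{(L+1)}\mapsto(T^{2^L})^T\,dW^{(L+1)}\,T^{2^L}$$

on symmetric matrices. Its spectral radius is $\varrho^{2^{L+1}}$.

For (iii), put $\delta=\varepsilon/100$. The hypothesis gives $i_0=O(L)$ and, by Lemma 4.2, $K_\star^TPK_\star\preceq\delta P$ for the last stage. Let $a_k,b_k,c_k$ be the least nonnegative numbers with

$$e_k\preceq a_kP,\qquad G_k\preceq(1+b_k)M_{\star,22},\qquad X_k^{-1}\preceq(1+c_k)P.$$

From (4.14), (4.6) and Lemma 4.2,

$$\begin{aligned}a_{k+1}&\le t_k+\delta a_k+\min\{1/2,b_k\}\,a_k,\\ b_{k+1}&\le t_k+a_k+\psi(b_k),\\ c_{k+1}&\le a_k+\psi(c_k).\end{aligned} \tag{4.15}$$

The initial values are at most $3\beta\kappa$. By (4.13), $t_k\le2^{O(L)}$ for all $k$, and $t_k\le\delta$ for $k\ge6L+2+i_0$.

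First replace every minimum in (4.15) by $1/2$. We get a triangular linear recursion with diagonal entries at most $0.51$, whose equilibrium for $t_k=\delta$ is below $7\delta<1/16$ in each component. So after $O(L)$ steps all three sequences stay below $1/8$.

Suppose that $\sigma\le1/8$ bounds all three sequences from some step on. By (4.15), two steps later they are bounded by

$$3\delta+2\sigma^2\le\max\{6\delta,4\sigma^2\}.$$

After $L+1$ repetitions, the bound is $\max\{6\delta,\frac14\,2^{-2^{L+1}}\}=6\delta$. Thus $c_k\le\varepsilon$ from then on, which proves (iii). □

We can now determine the best possible factor, up to a constant multiple of the size. For $0<\varrho<1$, let $\mathcal D_\varrho$ be the class of stabilizable DAREs of all orders with $Q\succeq I$, $R\succeq0$ and $\rho(A_\star)\le\varrho$. Define

$$\theta_s(\varrho)=\inf_F\ \sup_{D\in\mathcal D_\varrho}\theta(D),$$

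where $F$ ranges over the stationary iterations of size at most $s$ that are self-correcting for $X_\star$ on $\mathcal D_\varrho$.

**Corollary 4.1.** *For $s\ge25$ and $0<\varrho<1$,*

$$\varrho^{\,12s^24^s}\ \le\ \theta_s(\varrho)\ \le\ \varrho^{\,2^{(s-24)/14}}.$$

*The upper bound holds for an inversion-free, monotonically convergent iteration.*

*Proof.* Apply Theorem 3.1 with $(a,q,r)=(\varrho,2,0)$ and let $m\to\infty$. For the upper bound, apply Theorem 4.1 with $L=\lfloor(s-25)/14\rfloor$. □

In particular, inversions reduce the size needed for a given worst-case factor by at most a constant multiple. As $\varrho\to1$, the least size that achieves the factor $1/2$ on $\mathcal D_\varrho$ is of exact order $\log\frac1{1-\varrho}$.

## 5. Examples

The examples below are worked out exactly.

**Example 5.1.** The most direct way to remove the remaining inversion from the method of [6] is a second Schulz step:

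$$\begin{cases}X_{k+1}=A^TY_kA+Q,\\ V_{k+1}=V_k(2I-X_{k+1}V_k),\\ Y_{k+1}=Y_k\big(2I-(V_{k+1}+R)Y_k\big),\end{cases}$$

with $V_0=Q^{-1}$ and $Y_0=(Q^{-1}+R)^{-1}$. This fails already for $n=1$, $A=2$ and $Q=R=1$, where $X_\star=2+\sqrt5$. We find

$$(X_1,V_1,Y_1)=(3,-1,1),\qquad (X_2,V_2,Y_2)=(5,-7,8).$$

For all $k\geq1$ we have $V_k\le-1$ and $Y_{k+1}\ge2Y_k$, so the iteration diverges. A Schulz step underestimates $X^{-1}$, which pushes the next iterates upwards. In Section 4, by contrast, $W_k^{(L+1)}$ always overestimates $X_\star^{-1}$.

**Example 5.2.** ([6, Example 5.3]) Let $A$ be the nilpotent upper shift of order $n$, and let $Q=I$ and $R=e_ne_n^T$. Then $X_\star=\operatorname{diag}(1,\dots,n)$. Starting from $X_0=Q$, the iteration (1.2) gives $(X_k)_{ii}=\min\{i,k+1\}$. It needs at least $n/2-1$ steps for relative accuracy $1/2$.

Here we may take $\alpha=1$, so that $\kappa=n$. By Theorem 4.1(iii), any fixed relative accuracy is reached in $O(\log n)$ steps of $O(\log n)$ products each.

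**Example 5.3.** For $D\succ0$ with eigenvalues $\lambda_i$, consider $X_{k+1}=\frac12(X_k+X_k^{-1}D)$. Its Jacobian at $D^{1/2}$ has the eigenvalues $\frac12\big(1-\sqrt{\lambda_j/\lambda_i}\big)$; see [11]. The iteration is self-correcting when the condition number of $D$ is below $9$, and then $\theta>0$ unless $D$ is a multiple of $I$. This agrees with Corollary 2.1.

The same iteration converges quadratically from $X_0=I$. Our lower bounds concern the worst starting point near the fixed point, and they do not exclude special orbits of this kind.

## 6. Concluding Remarks

Among stationary iterations with a fixed number of matrix operations, self-correction and superlinear convergence in all dimensions are compatible, near scalar data, only for rational functions. For the DARE, a superlinear method must therefore leave this class. The doubling algorithm does so by giving up self-correction, and the Newton method by solving a Stein equation. Within the class, the best worst-case factor on $\mathcal D_\varrho$ is $\varrho^{\,2^{\Theta(s)}}$, and this order is attained with monotone convergence and no inversion.

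Several questions remain. The constant hidden in $\Theta(s)$ lies asymptotically between $1/14$ and $2$, and we have not determined it. The construction in Section 4 needs a positive lower bound for $Q$, so singular $Q$ is not covered. Finally, our analysis is in exact arithmetic, and we do not claim that the new iteration needs less total work than the doubling algorithm. Its self-correction makes it a natural candidate for a rounding-error analysis in low precision.
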